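# A Sharp Lag-Independent Limit on Improving Quadratic Tube Design for Polytopic ARX Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent stochastic data-driven predictive controller obtains its feedback gain and constraint tightening from matrix inequalities over a polytope of ARX models. We determine how much decay rate such a design can lose. The benchmark is the best causal controller, possibly nonlinear, for parameters that may vary within the polytope. With $n_y$ outputs, the loss is at most a factor $\sqrt{n_y+1}$, whatever the lag and the numbers of inputs and vertices. If the polytope is first scaled by $t$ about a suitable point, the factor becomes $\sqrt{1+n_yt^2}$. For a fixed gain, propagating $L$ steps at once approximates the joint spectral radius within $(Ln_y+1)^{1/(2L)}$. One family of set-membership polytopes approaches all three constants as the lag grows, so none can be reduced.

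## 1. Introduction

Data-driven predictive control with closed-loop guarantees must bound the prediction error for every model that the data leave possible. Teutsch and Leibold [1] do this for autoregressive systems with exogenous input (ARX) under sub-Gaussian disturbances, building on [2, 3]. Given a polytope of models, they compute a gain and a decay rate from a common quadratic Lyapunov function, and they propagate one matrix variance proxy for the whole polytope. Both steps use an extended state whose dimension $n_\xi$ is proportional to the lag. This raises the question of how much more could be achieved with non-ellipsoidal tubes or nonlinear feedback.

For a fixed gain, the closest answers concern the joint spectral radius (JSR). A quadratic function approximates the JSR of $N$ matrices within $\sqrt{\min\{n_\xi,N\}}$, by Ando and Shih [4] and Blondel, Nesterov and Theys [5, 6]. Sums of squares of degree $2d$ give $\min\{N,\binom{n_\xi+d-1}{d}\}^{1/(2d)}$ [7]. Products of length $L$ and path-dependent quadratic functions give $n_\xi^{1/(2L)}$ [8, 9]. Polytopes obtained from data typically have many vertices, so all these guarantees deteriorate with the lag.

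For synthesis, nonlinear feedback can be strictly better than linear feedback [10]. Recent results show that controller memory is unnecessary for switched systems [11], and that linear feedback suffices for fixed-time stabilization [12].

In this work, we show that the number of outputs alone bounds the loss for ARX systems. We obtain the sharp factor $\sqrt{n_y+1}$ against all causal controllers that tolerate time-varying parameters. We also find the sharp trade-off between rate and uncertainty size, and the sharp factor for multi-step propagation with a fixed gain. To our knowledge, even the simplest case is new: for companion matrices of any order, a quadratic function approximates the JSR within $\sqrt2$.

*Organization:* Section 2 defines the rates to be compared. Section 3 gives the bounds and the matching example, which Section 4 evaluates. Section 5 discusses their scope, and Section 6 concludes. Proofs are in the appendices.

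*Notation:* Stacked vectors are written $\operatorname{col}(\cdot)$, and $\|x\|_P^2=x^\top Px$. The symbol $\preceq$ denotes the Loewner order, and $\mathbb P$ is the probability simplex in $\mathbb R^N$. For $X,X'\succ0$, we use freely that $AXA^\top\preceq X'$ is equivalent to $A^\top (X')^{-1}A\preceq X^{-1}$.

## 2. Problem Setup

We study the system class of [1],
$$
y_k=\Theta\operatorname{col}(\xi_k,u_k)+d_k,\qquad 
\xi_k=\operatorname{col}(u_{k-T_{\rm p}},\dots,u_{k-1},y_{k-T_{\rm p}},\dots,y_{k-1}),
$$
with $y_k\in\mathbb R^{n_y}$, $u_k\in\mathbb R^{n_u}$ and lag $T_{\rm p}$. The disturbances are independent and sub-Gaussian with variance proxy $\Sigma_d$. With $E=\operatorname{col}(0,I_{n_y})$, the extended state obeys
$$
\xi_{k+1}=A(\Theta)\xi_k+B(\Theta)u_k+Ed_k,\qquad [A(\Theta)\ \ B(\Theta)]=[A_0\ \ B_0]+E\Theta, \tag{1}
$$
where $A_0,B_0$ are the known shift matrices. For a gain $K$, let $A_K(\Theta)=A(\Theta)+B(\Theta)K$.

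**Assumption 1.** The parameter lies in a given polytope $\mathbb A=\operatorname{conv}\{\Theta^1,\dots,\Theta^N\}$. □

This is [1, Asm. 4(a)], and it holds throughout. The design in [1, Prop. 3] seeks $K$ and $Z\succ0$ satisfying the strict version of
$$
A_K(\Theta)ZA_K(\Theta)^\top\preceq\gamma^2Z\qquad\forall\,\Theta\in\mathbb A. \tag{2}
$$
Next, [1, Lem. 2] fixes a matrix $W\succeq E\Sigma_dE^\top$ and selects variance proxies with
$$
X_0=0,\qquad X_{l+1}\succeq A_K(\Theta)X_lA_K(\Theta)^\top+W\qquad\forall\,\Theta\in\mathbb A. \tag{3}
$$
A constraint with normal $g$ and risk $\varepsilon$ is then tightened at step $l$ by two terms. One is proportional to $\|g\|_Z\sum_{j\le l}\gamma^j$, where $Z\succeq E\Sigma_dE^\top$. The other is $\sqrt{2\ln(2/\varepsilon)}\,\|g\|_{X_{l+1}}$.

**Definition 1.** The *quadratic rate* $\gamma_\star(\mathbb A)$ is the infimum of all $\gamma>0$ for which (2) has a solution $K$, $Z\succ0$.

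Now let $d_k=0$, and let $\Theta_k\in\mathbb A$ vary arbitrarily. A *causal controller* chooses $u_k$ as any function of $k$, $\xi_0$ and $\Theta_0,\dots,\Theta_{k-1}$. The *optimal rate* $\rho_\star(\mathbb A)$ is the infimum of all $\rho>0$ for which some causal controller ensures $\|\xi_k\|\le c(\xi_0)\rho^k$ for all $k$, all $\xi_0$ and all parameter sequences.

For a fixed gain, $\rho_K=\lim_{j\to\infty}\max\|A_K(\Theta_1)\cdots A_K(\Theta_j)\|^{1/j}$ is the JSR. □

**Remark 1.** The plant in [1] is time-invariant, but (2) and (3) remain valid when $\Theta$ changes at every step. The same is true of any common Lyapunov function, whatever its shape. Hence $\rho_\star$ limits every refinement of this kind.

We allow rates above one for convenience. Multiplying all lag-$j$ coefficients by $a^j$, $a>0$, amounts to replacing $(u_k,y_k)$ by $a^k(u_k,y_k)$ and multiplies every rate by $a$. □

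## 3. Method

We first compare the worst model in the polytope with a randomly drawn one (Section 3.1). This bounds the decay rate (Section 3.2) and the constraint tightening (Section 3.3). Section 3.4 constructs the extremal model set, and Section 3.5 treats multi-step propagation.

### 3.1. Worst-Case and Random Models

For matrices that differ only in $p$ directions, a suitable average dominates every member up to a factor depending only on $p$. We let the matrices depend on the averaging weights, because the gain will be chosen in response to them.

**Lemma 1.** Let $F$ be a matrix with $p$ columns. Let $G_i(\mu)=G_0(\mu)+FH_i(\mu)$, $i=1,\dots,N$, where $G_0$ and $H_i$ are continuous on $\mathbb P$. Then there is $\mu\in\mathbb P$ such that, with $G_i=G_i(\mu)$ and $\bar G=\sum_i\mu_iG_i$,
$$
\big(\bar G+t(G-\bar G)\big)\big(\bar G+t(G-\bar G)\big)^\top\preceq(1+pt^2)\sum_i\mu_iG_iG_i^\top \tag{4}
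$$
for all $t\ge0$ and $G\in\operatorname{conv}\{G_1,\dots,G_N\}$. If an involution $i\mapsto i'$ makes $H_i(\mu)+H_{i'}(\mu)$ independent of $i$ for every $\mu$, one can take $\mu_i=\mu_{i'}$. □

*Proof.* See Appendix A. ■

For constant matrices, the weights are those of a centered D-optimal design [13, 14]. We replace determinant maximization by Nash's fixed-point map [15].

The second ingredient says that linear feedback suffices against independent random parameters. This is classical [16], and we add a continuous choice of the solution.

**Lemma 2.** Let $\rho>\rho_\star(\mathbb A)$. There are continuous maps $K(\mu)$ and $Z(\mu)\succ0$ on $\mathbb P$ such that
$$
\sum_i\mu_iA_{K(\mu)}(\Theta^i)\,Z(\mu)\,A_{K(\mu)}(\Theta^i)^\top\prec\rho^2Z(\mu). \tag{5}
$$
□

*Proof.* See Appendix B. ■

### 3.2. A Lower Bound for All Causal Controllers

By (1), the models differ only in $n_y$ rows. Combining the two lemmas gives the main result.

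**Theorem 1.** Let $\rho>\rho_\star(\mathbb A)$. There exist $K$, $Z\succ0$ and $\bar\Theta\in\mathbb A$ such that, for every $t\ge0$, the pair $(K,Z)$ satisfies (2) on the polytope $\bar\Theta+t(\mathbb A-\bar\Theta)$ with
$$
\gamma=\sqrt{1+n_yt^2}\;\rho .
$$
If $\mathbb A$ is centrally symmetric, $\bar\Theta$ can be taken as its center. For every polytope, the case $t=1$ gives
$$
\frac{\gamma_\star(\mathbb A)}{\sqrt{n_y+1}}\le\rho_\star(\mathbb A)\le\gamma_\star(\mathbb A).
$$
□

*Proof.* See Appendix C. ■

The loss is of second order in $t$. Shrinking the polytope by $t=\sqrt{2\delta/n_y}$ lets the quadratic design reach the rate $(1+\delta)\rho$, at any lag.

**Remark 2.** The proof uses $\rho>\rho_\star$ only to make an expected cost finite. Hence, if $0<\rho<\gamma_\star/\sqrt{n_y+1}$, there are an initial state and a distribution on the vertices with the following property. When the parameters are drawn independently from it, every causal controller has $\mathrm E\sum_k\rho^{-2k}\|\xi_k\|^2=\infty$. The parameters need not react to the controller. □

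### 3.3. Constraint Tightening

A rate bound would be of little use if the lag reappeared in the constants. For a fixed gain, define the worst-case impulse response
$$
h_j(g)=\max_{\Theta_1,\dots,\Theta_j\in\mathbb A}\big\|g^\top A_K(\Theta_1)\cdots A_K(\Theta_j)W^{1/2}\big\|,\qquad j\ge0.
$$

**Theorem 2.** Fix $K$ and $W\succeq0$.

(a) There is a sequence satisfying (3) such that, for all $l$ and $g$,
$$
g^\top X_lg\le\sum_{j<l}(n_y+1)^jh_j(g)^2 .
$$

(b) For every $\gamma>\sqrt{n_y+1}\,\rho_K$, there is $Z\succeq W$ satisfying (2) such that, for all $g$,
$$
g^\top Zg\le\sum_{j\ge0}(n_y+1)^j\gamma^{-2j}h_j(g)^2 .
$$
□

*Proof.* See Appendix D. ■

### 3.4. An Extremal Model Set

Let $\mathbb B$ be the polytope of all $\Theta$ whose rows have $\ell_1$-norm at most one. Its models can copy one past output into all current outputs, with arbitrary signs, and can do so repeatedly. This preserves peak values but multiplies energy, an effect familiar from time-varying delays [17].

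**Theorem 3.** Let $t>0$ and $q=n_yt^2$, and let $\Theta_{\rm c}$ be any parameter. Let $\lambda>0$ solve $q\sum_{j=1}^{T_{\rm p}}\lambda^{-j}=1$.

(a) We have $\rho_\star(\mathbb B)=1$, and the gain $K=0$ has $\rho_K=1$ on $\mathbb B$.

(b) We have $\gamma_\star(\Theta_{\rm c}+t\mathbb B)\ge\sqrt\lambda$, with equality for $\Theta_{\rm c}=0$. Moreover, $\lambda\to1+n_yt^2$ as $T_{\rm p}\to\infty$.

(c) Let $\Sigma_d=I$, $W\succeq EE^\top$ and $2\le l\le T_{\rm p}+1$. For every gain, every sequence satisfying (3) on $\Theta_{\rm c}+t\mathbb B$ has
$$
\max_r\,[E^\top X_lE]_{rr}\ge q(1+q)^{l-2}.
$$
In contrast, for $\Theta_{\rm c}=0$ and $K=0$, exact propagation along any deterministic parameter sequence gives each output error a variance proxy of at most $\sum_{j<l}t^{2j}$. □

*Proof.* See Appendix E. ■

Scaling $\mathbb B$ by $t$ about any point gives a translate of $t\mathbb B$. Thus, the factor in Theorem 1 is optimal for every $n_y$ and every $t>0$. Some loss in rate is necessary for lag independence, since $\gamma_\star(t\mathbb B)\le\rho_\star(\mathbb B)$ holds only for $t\le(n_yT_{\rm p})^{-1/2}$.

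Theorem 2(a) is nearly attained as well. On $\mathbb B$ with $K=0$ and $W=EE^\top$, each output coordinate has $h_j\le1$. The resulting upper bound is at most $(1+1/n_y)^2\le4$ times the lower bound in (c).

**Remark 3.** The sets $t\mathbb B$ arise from data. Let the true parameter be zero, and let all input and disturbance entries be independent random signs. Almost surely, every sign pattern of $(\xi_k,u_k,y_k)$ eventually occurs, although this takes exponentially many samples in the lag. Under the prior bound $\|d_k\|_\infty\le1+t$, a row $\theta$ is then consistent with the data exactly when $1+\|\theta\|_1\le1+t$. □

### 3.5. Multi-Step Propagation

The causal predictors of [1] cover several steps at once, which suggests over-approximating less often. Fix $K$ and $L\ge1$. Let $\gamma_L$ be the infimum of all $\gamma>0$ for which some $Z\succ0$ satisfies $\Pi Z\Pi^\top\preceq\gamma^{2L}Z$ for all products $\Pi$ of $L$ closed-loop matrices.

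Alternatively, the matrix $Z$ may depend on the last $L-1$ parameters [8, 9]. Let $\tilde\gamma_L$ be the infimum of all $\gamma>0$ for which a continuous, positive definite function $Z(\cdot)$ on $\mathbb A^{L-1}$ satisfies
$$
A_K(\Theta_0)Z(\Theta_1,\dots,\Theta_{L-1})A_K(\Theta_0)^\top\preceq\gamma^2Z(\Theta_0,\dots,\Theta_{L-2}) \tag{6}
$$
for all $\Theta_0,\dots,\Theta_{L-1}\in\mathbb A$.

**Theorem 4.** For every gain and every $L\ge1$,
$$
\rho_K\le\tilde\gamma_L\le\gamma_L\le(Ln_y+1)^{1/(2L)}\rho_K .
$$
For fixed $n_y$, take suprema over all lags, polytopes and gains with $\rho_K>0$. Then
$$
\sup\frac{\gamma_L}{\rho_K}=(Ln_y+1)^{1/(2L)}\quad\text{for every }L,
$$
and
$$
\sup\frac{\tilde\gamma_L}{\rho_K}=1+(1+o(1))\frac{\ln L}{2L}\quad\text{as }L\to\infty .
$$
□

*Proof.* See Appendix F. ■

Only the $N^L$ products of vertices need checking. For a fixed number of outputs and a fixed relative accuracy, semidefinite programs of size polynomial in $N$ and $n_\xi$ therefore approximate the JSR.

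## 4. Evaluation

We evaluate the formulas for $n_y=2$ and $n_u=1$, the dimensions used in [1, Sec. 4]. Table 1 compares the exact loss on $\mathbb B$ with the classical fixed-gain bound and with Theorem 1.

*Table 1. Ratio of the quadratic rate to the optimal rate.*

| Lag $T_{\rm p}$ | 1 | 2 | 3 | 5 | $\to\infty$ |
|---|---|---|---|---|---|
| Classical bound $\sqrt{n_\xi}$ | 1.732 | 2.449 | 3.000 | 3.873 | $\infty$ |
| Theorem 1 | 1.732 | 1.732 | 1.732 | 1.732 | 1.732 |
| Exact value on $\mathbb B$ | 1.414 | 1.653 | 1.709 | 1.730 | 1.732 |

The example is within 2% of the bound at lag three.

The loss also matters over a short horizon. Take the set $0.9\,\mathbb B$ with $\Sigma_d=I$, $T_{\rm p}\ge9$ and $l=10$. By Theorem 3(c), every solution of (3) assigns some output a proxy above $3596$. Under $K=0$, the exact proxies are below $4.63$. The disturbance term in that output's tightening is thus more than 27 times the exactly propagated one, however the gain and the proxies are selected.

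## 5. Discussion

The proofs of Theorem 2 and of the upper bound in Theorem 4 use only that the matrices agree outside $n_y$ rows. They apply to any finite family with this property, including companion matrices.

Low rank of the differences would not be enough. Consider the maps $(x_0,z)\mapsto(\sigma^\top z,\,x_0e_i)$ on $\mathbb R\times\mathbb R^m$, with $\sigma\in\{\pm1\}^m$ and coordinate vectors $e_i$. They differ in one row and one column. None increases $\max\{|x_0|,\|z\|_1\}$, so their JSR is at most one. The diagonal entries of $AZA^\top\preceq\gamma^2Z$ give $Z_{00}\le\gamma^2Z_{ii}$ and, after averaging over $\sigma$, $\sum_{i=1}^mZ_{ii}\le\gamma^2Z_{00}$. Hence $\gamma\ge m^{1/4}$.

Theorem 1 does not restrict methods that exploit a constant parameter, such as online identification or the nonlinear dynamic feedback studied in [18]. Theorem 2(a) concerns the proxies constructed in Appendix D and makes no claim about the particular selection in [1]. Finally, sharpness refers to the supremum over all lags. At a fixed lag, the worst squared ratio $\gamma_\star^2/\rho_\star^2$ lies between the root $\lambda$ of Theorem 3 with $t=1$ and $n_y+1$. We have not determined its exact value.

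## 6. Conclusion

For polytopic ARX systems with time-varying parameters, no causal controller improves the decay rate of the quadratic design by more than $\sqrt{n_y+1}$. Set-membership polytopes approach this factor as the lag grows. The same family shows that our bounds for scaled polytopes and for multi-step propagation are optimal.

## References

[1] J. Teutsch, M. Leibold, Stochastic data-driven predictive control of linear systems with sub-Gaussian disturbances using causal predictors, IFAC J. Syst. Control (2026) 100399; arXiv:2609.26416.

[2] E. Arcari, A. Iannelli, A. Carron, M. N. Zeilinger, Stochastic MPC with robustness to bounded parametric uncertainty, IEEE Trans. Autom. Control 68 (2023).

[3] Y. Ao et al., Stochastic model predictive control for sub-Gaussian noise, preprint (2025).

[4] T. Ando, M.-H. Shih, Simultaneous contractibility, SIAM J. Matrix Anal. Appl. 19 (1998).

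[5] V. D. Blondel, Y. Nesterov, J. Theys, On the accuracy of the ellipsoid norm approximation of the joint spectral radius, Linear Algebra Appl. 394 (2005).

[6] V. D. Blondel, Y. Nesterov, Computationally efficient approximations of the joint spectral radius, SIAM J. Matrix Anal. Appl. 27 (2005).

[7] P. A. Parrilo, A. Jadbabaie, Approximation of the joint spectral radius using sum of squares, Linear Algebra Appl. 428 (2008).

[8] A. A. Ahmadi, R. M. Jungers, P. A. Parrilo, M. Roozbehani, Joint spectral radius and path-complete graph Lyapunov functions, SIAM J. Control Optim. 52 (2014).

[9] J.-W. Lee, G. E. Dullerud, Uniform stabilization of discrete-time switched and Markovian jump linear systems, Automatica 42 (2006).

[10] F. Blanchini, A. Megretski, Robust state feedback control of LTV systems: nonlinear is better than linear, IEEE Trans. Autom. Control 44 (1999).

[11] T. Alves Lima, M. Della Rossa, A. Girard, Feedback stabilization of switched systems: memory is not needed, arXiv:2605.19709 (2026).

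[12] F. Picchiotti, T. Alves Lima, A. Girard, Fixed-time and arbitrarily fast exponential stabilization of discrete-time switched linear systems, arXiv:2604.26455 (2026).

[13] J. Kiefer, J. Wolfowitz, The equivalence of two extremum problems, Canad. J. Math. 12 (1960).

[14] D. M. Titterington, Optimal design: some geometrical aspects of D-optimality, Biometrika 62 (1975).

[15] J. Nash, Non-cooperative games, Ann. of Math. 54 (1951).

[16] W. L. De Koning, Infinite horizon optimal control of linear discrete time systems with stochastic parameters, Automatica 18 (1982).

[17] C.-Y. Kao, On stability of discrete-time LTI systems with varying time delays, IEEE Trans. Autom. Control 57 (2012).

[18] A. Shakouri, M. Heidema, H. J. van Waarde, Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback, arXiv:2608.19010 (2026).

## Appendix A. Proof of Lemma 1

Fix $\epsilon>0$ and define the following continuous functions of $\mu$:
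$$
\Delta_i=H_i-\sum_j\mu_jH_j,\qquad D=\epsilon I_p+\sum_j\mu_j\Delta_j\Delta_j^\top,\qquad f_i=\operatorname{tr}(D^{-1}\Delta_i\Delta_i^\top).
$$
Then $\sum_i\mu_if_i=p-\epsilon\operatorname{tr}D^{-1}<p$.

Let $a_i=\max\{f_i-p,0\}$. By Brouwer's theorem, the self-map $\mu_i\mapsto(\mu_i+a_i)/(1+\sum_ja_j)$ of $\mathbb P$ has a fixed point. There, $a_i=\mu_i\sum_ja_j$. If $\sum_ja_j>0$, then $f_i>p$ whenever $\mu_i>0$, which contradicts $\sum_i\mu_if_i<p$. Hence $f_i\le p$ for all $i$.

The largest eigenvalue of a positive semidefinite matrix is at most its trace, so $\Delta_i\Delta_i^\top\preceq pD$. Since $G_i-\bar G=F\Delta_i$, every vector $g$ satisfies
$$
\begin{aligned}
\|(\bar G+t(G_i-\bar G))^\top g\|
&\le\|\bar G^\top g\|+t\sqrt p\,\|F^\top g\|_D\\
&\le\sqrt{1+pt^2}\,\big(\|\bar G^\top g\|^2+\|F^\top g\|_D^2\big)^{1/2}.
\end{aligned}
$$
Convexity of the norm extends this to the convex hull of the $G_i$. Because $\sum_i\mu_i\Delta_i=0$,
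$$
\bar G\bar G^\top+FDF^\top=\sum_i\mu_iG_iG_i^\top+\epsilon FF^\top .
$$
Letting $\epsilon\to0$ along a sequence for which the fixed points converge gives (4).

For the last claim, restrict to weights with $\mu_i=\mu_{i'}$. For these, $\Delta_{i'}=-\Delta_i$ and $f_{i'}=f_i$. The map therefore preserves this compact convex set, and the same argument applies. ■

## Appendix B. Proof of Lemma 2

Fix $\mu$ and draw the vertices independently with law $\mu$. Put $A_i=A(\Theta^i)/\rho$ and $B_i=B(\Theta^i)/\rho$. When vertex $i$ is drawn, the variables $x_k=\rho^{-k}\xi_k$ and $w_k=\rho^{-k}u_k$ obey $x_{k+1}=A_ix_k+B_iw_k$.

Some causal controller achieves a rate below $\rho$, and $u_k$ is part of $\xi_{k+1}$. Under that controller,
$$
J(x_0)=\mathrm E\sum_{k\ge0}\big(\|x_k\|^2+\|w_k\|^2\big)<\infty\qquad\text{for every }x_0 .
$$
Define $P_0=0$ and
$$
x^\top P_{h+1}x=\min_w\Big(\|x\|^2+\|w\|^2+\sum_i\mu_i\|A_ix+B_iw\|_{P_h}^2\Big).
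$$
The current vertex is independent of everything the controller knows. By dynamic programming, $x^\top P_hx$ is thus the least expected $h$-step cost over all causal controllers. It is nondecreasing in $h$ and at most $J(x)$, so $P_h$ converges to some $P$.

Because of the term $\|w\|^2$, the minimizer is unique, linear in $x$ and continuous in $P_h$. In the limit we obtain a gain $K$ with
$$
P=I+K^\top K+\sum_i\mu_i(A_i+B_iK)^\top P(A_i+B_iK).
$$
Let $\mathcal L(X)=\sum_i\mu_i(A_i+B_iK)X(A_i+B_iK)^\top$. For $X\succeq0$, we have $\operatorname{tr}X\le\operatorname{tr}PX-\operatorname{tr}P\mathcal L(X)$. By telescoping, $Z=\sum_{k\ge0}\mathcal L^k(I)$ converges. It satisfies $\mathcal L(Z)=Z-I\prec Z$, which is (5) for this $\mu$.

It remains to choose the solution continuously. With $Y=KZ$, inequality (5) reads
$$
\sum_i\mu_i(A_iZ+B_iY)Z^{-1}(A_iZ+B_iY)^\top\prec Z,\qquad Z\succ0 .
$$
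By a Schur complement, its solutions $(Z,Y)$ form a convex set for each $\mu$. By strictness, a solution for one $\mu$ remains valid on a neighborhood. Cover $\mathbb P$ by finitely many such neighborhoods and combine their solutions with a subordinate partition of unity. This gives continuous solutions $(Z(\mu),Y(\mu))$, and we set $K(\mu)=Y(\mu)Z(\mu)^{-1}$. ■

## Appendix C. Proof of Theorem 1

Take the maps from Lemma 2 and set $G_i(\mu)=A_{K(\mu)}(\Theta^i)Z(\mu)^{1/2}$. By (1), Lemma 1 applies with
$$
F=E,\qquad p=n_y,\qquad H_i(\mu)=\Theta^i\operatorname{col}(I,K(\mu))Z(\mu)^{1/2}.
$$
For the resulting $\mu$, let $K=K(\mu)$, $Z=Z(\mu)$ and $\bar\Theta=\sum_i\mu_i\Theta^i$. The map $A_K$ is affine. Thus, for $\Theta\in\bar\Theta+t(\mathbb A-\bar\Theta)$, inequalities (4) and (5) give
$$
A_K(\Theta)ZA_K(\Theta)^\top\preceq(1+n_yt^2)\sum_i\mu_iG_iG_i^\top\prec(1+n_yt^2)\rho^2Z .
$$
If $\mathbb A$ is centrally symmetric, pair opposite vertices. The last claim of Lemma 1 then makes $\bar\Theta$ the center.

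Setting $t=1$ and letting $\rho\downarrow\rho_\star$ yields $\gamma_\star\le\sqrt{n_y+1}\,\rho_\star$. Conversely, (2) implies $\|A_K(\Theta)\xi\|_{Z^{-1}}\le\gamma\|\xi\|_{Z^{-1}}$, so $\rho_\star\le\gamma_\star$. ■

## Appendix D. Proof of Theorem 2

Write $A_i=A_K(\Theta^i)$. For $X\succeq0$, apply Lemma 1 to the constant matrices $A_iX^{1/2}$ with $t=1$. This gives weights $\mu$, depending on $X$, such that
$$
A_K(\Theta)XA_K(\Theta)^\top\preceq\mathcal R(X):=(n_y+1)\sum_i\mu_iA_iXA_i^\top\qquad\forall\,\Theta\in\mathbb A.
$$

For (a), set $X_{l+1}=\mathcal R(X_l)+W$. Then (3) holds. By induction, $X_l=\sum_{j<l}(n_y+1)^jC_{l,j}$, where $C_{l,j}$ is a convex combination of matrices $\Pi W\Pi^\top$ with $\Pi$ a product of length $j$. Hence $g^\top C_{l,j}g\le h_j(g)^2$.

For (b), set $V_0=W$ and $V_{j+1}=\mathcal R(V_j)$. As before, $g^\top V_jg\le(n_y+1)^jh_j(g)^2$. Since $\gamma>\sqrt{n_y+1}\,\rho_K$, the series $Z=\sum_j\gamma^{-2j}V_j$ converges. It obeys the stated bound, and
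$$
A_K(\Theta)ZA_K(\Theta)^\top\preceq\sum_j\gamma^{-2j}V_{j+1}=\gamma^2(Z-W)\preceq\gamma^2Z .
$$
■

## Appendix E. Proof of Theorem 3

For (a), note that with $u_k=0$ no model in $\mathbb B$ increases $\|\xi_k\|_\infty$. On the other hand, $\mathbb B$ contains the model $y_k=y_{k-1}$, on which the input has no effect.

Both lower bounds follow from one inequality. Fix any gain and write $\bar A=A_K(\Theta_{\rm c})$. Let $e_{j,r}$ be the coordinate vector of output $r$ at lag $j$, so that the $e_{1,r}$ are the columns of $E$. Put $b_{j,r}=\bar A^{j-1}e_{1,r}$. The shift structure gives $e_{j,r}^\top b_{j,r}=1$ for $j\le T_{\rm p}$.

For $\sigma\in\{\pm1\}^{n_y}$, the parameter $\Theta_{\rm c}+t\sigma[e_{j,r}^\top\ \ 0]$ belongs to $\Theta_{\rm c}+t\mathbb B$. Its closed-loop matrix maps $b_{j,r}$ to $b_{j+1,r}+tE\sigma$.

Suppose $X,X'\succ0$ satisfy $A_K(\Theta)XA_K(\Theta)^\top\preceq X'$ on this polytope. Then
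$$
\|b_{j+1,r}+tE\sigma\|_{(X')^{-1}}^2\le\|b_{j,r}\|_{X^{-1}}^2 .
$$
Define $\tau_j(X)=\sum_r\|b_{j,r}\|_{X^{-1}}^2$. Averaging over $\sigma$ and summing over $r$ gives
$$
\tau_{j+1}(X')+q\,\tau_1(X')\le\tau_j(X),\qquad 1\le j\le T_{\rm p}. \tag{7}
$$

For (b), take $X=Z$ and $X'=\gamma^2Z$. Iterating (7) gives
$$
\tau_1(Z)\ge q\,\tau_1(Z)\sum_{j=1}^{T_{\rm p}}\gamma^{-2j}.
$$
Since $\tau_1(Z)>0$, it follows that $\gamma^2\ge\lambda$.

For equality when $\Theta_{\rm c}=0$, choose $K=0$ and $w_j=q\sum_{i=1}^{T_{\rm p}+1-j}\lambda^{-i}$. Then $w_1=1$, $w_{T_{\rm p}+1}=0$ and $\lambda w_j=q+w_{j+1}$. Without disturbances, $\|y_k\|^2\le q\|\xi_k\|^2$. Hence the positive definite form
$$
V(\xi_k)=\sum_{j=1}^{T_{\rm p}}w_j\big(\|u_{k-j}\|^2+\|y_{k-j}\|^2\big)
$$
satisfies $V(\xi_{k+1})\le\lambda V(\xi_k)$. The limit of $\lambda$ follows from monotonicity and $q\sum_{j\ge1}(1+q)^{-j}=1$.

For (c), we may assume $X_i\succ0$ for $i\ge1$. Otherwise, add $\epsilon C^iI$ to $X_i$ with $C>\max_\Theta\|A_K(\Theta)\|^2$, which preserves (3), and let $\epsilon\to0$ at the end.

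Put $s_i=\tau_1(X_i)$. Since $l\le T_{\rm p}+1$, iterating (7) gives $s_i\ge q(s_{i+1}+\dots+s_l)$ for $1\le i<l$. Backward induction yields
$$
s_1\ge q(1+q)^{l-2}s_l .
$$
From $X_1\succeq EE^\top$ we get $s_1\le n_y$. Therefore some $r$ has $e_{1,r}^\top X_l^{-1}e_{1,r}\le1/(q(1+q)^{l-2})$. The lower bound follows from $(e^\top Xe)(e^\top X^{-1}e)\ge1$ for unit vectors $e$.

Finally, let $\Theta_{\rm c}=0$ and $K=0$. The exact proxies obey $\Sigma_0=0$ and $\Sigma_{i+1}=A(\Theta_i)\Sigma_iA(\Theta_i)^\top+EE^\top$. Let $v_i$ be the largest diagonal entry of $\Sigma_i$. All entries of $\Sigma_i$ have modulus at most $v_i$, and the rows of $\Theta_i$ have $\ell_1$-norm at most $t$. Hence $v_{i+1}\le\max\{v_i,\,t^2v_i+1\}$, which gives $v_l\le\sum_{j<l}t^{2j}$. ■

## Appendix F. Proof of Theorem 4

*Upper bounds.* By compactness, the function $Z(\cdot)$ in (6) is uniformly bounded and uniformly positive definite. Iterating (6) gives $\rho_K\le\tilde\gamma_L$.

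Suppose $Z$ certifies the rate $\gamma$ for products of length $L$. With $\Pi_j=A_K(\Theta_1)\cdots A_K(\Theta_j)$, define
$$
Z(\Theta_1,\dots,\Theta_{L-1})=\sum_{j=0}^{L-1}\gamma^{-2j}\Pi_jZ\Pi_j^\top,
$$
following the standard construction [8]. After cancelling common terms, (6) becomes the assumed inequality for $A_K(\Theta_0)\Pi_{L-1}$. Thus $\tilde\gamma_L\le\gamma_L$.

Next, write $A_i=A_K(\Theta^i)$. Telescoping gives
$$
A_{i_L}\cdots A_{i_1}-A_1^L=\sum_{j=1}^LA_1^{L-j}(A_{i_j}-A_1)A_{i_{j-1}}\cdots A_{i_1}.
$$
So every product of $L$ vertex matrices has the form $A_1^L+FH$, where $F=[E\ \ A_1E\ \cdots\ A_1^{L-1}E]$ has $Ln_y$ columns. These products have JSR $\rho_K^L$, and their convex hull contains all products of length $L$. The proof of Theorem 2(b), applied to them with $p=Ln_y$ and $W=I$, gives $\gamma_L^L\le\sqrt{Ln_y+1}\,\rho_K^L$.

*Lower bounds.* Take $\mathbb A=\mathbb B$ and $K=0$, so that $\rho_K=1$. Fix integers $M,J\ge1$ and $R\ge0$, and put $S=M+R$ and $T_{\rm p}=(J+1)S$. Suppose $P\succ0$ satisfies
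$$
\Pi^\top P\Pi\preceq\gamma^{2S}P \tag{8}
$$
whenever $\Pi$ consists of $M$ arbitrary steps followed by $R$ steps with $\Theta=0$.

For $0\le m\le J$, let $\mathcal I_m=\{(j,r):mS+R<j\le(m+1)S,\ 1\le r\le n_y\}$, which has $Mn_y$ elements. Put $\pi_m=\sum_{(j,r)\in\mathcal I_m}\|e_{j,r}\|_P^2$.

Start from $e_{j,r}$ with $(j,r)\in\mathcal I_m$ and $m<J$. At step $i=0,\dots,M-1$, use $\Theta=\sigma_i[e_{j+i,r}^\top\ \ 0]$ with $\sigma_i\in\{\pm1\}^{n_y}$. This produces the output $\sigma_i$. After the $R$ remaining steps, the state is
$$
e_{j+S,r}+\sum_{(j',r')\in\mathcal I_0}\pm\, e_{j',r'},
$$
and every choice of signs is possible. Averaging (8) over the signs and summing over $\mathcal I_m$ gives
$$
\pi_{m+1}+Mn_y\pi_0\le\gamma^{2S}\pi_m,\qquad 0\le m<J .
$$
Hence $Mn_y\sum_{m=1}^J\gamma^{-2Sm}\le1$. Any fixed $\gamma<(Mn_y+1)^{1/(2S)}$ violates this once $J$ is large.

For $\gamma_L$, condition (8) holds with $M=L$, $R=0$ and $P=Z^{-1}$. This proves the first supremum.

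For $\tilde\gamma_L$, iterating (6) gives (8) with $R=L-1$, any $M$, and $P=Z(0,\dots,0)^{-1}$. Therefore
$$
(Mn_y+1)^{1/(2(M+L-1))}\le\sup\frac{\tilde\gamma_L}{\rho_K}\le(Ln_y+1)^{1/(2L)} .
$$
With $M=\lceil L/\ln L\rceil$, both sides equal $1+(1+o(1))\ln L/(2L)$. ■
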